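\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\depth}{\mathrm{depth}}

\title{The Price of Serving $k$ Users with One Privacy Mechanism}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A private answer to a count query is usually read by several users, who
differ in what they know and in what they want. Ghosh, Roughgarden, and
Sundararajan proved that one mechanism is optimal for all users whose side
information is a prior over query results. They also found two users with
priors over \emph{databases} who have no optimal mechanism in common, and
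asked whether simultaneous approximation is possible for such users.

We answer this question for every fixed number of users. Fix a level of pure
differential privacy and a count query on $n$ rows. Consider $k$ users with
arbitrary priors over databases and monotone loss functions, and allow the
mechanism to depend on them. Our main result is that, for every fixed
$k\ge2$, \emph{the best factor to which one mechanism can always approximate
all $k$ optimal expected losses is $n^k$, up to polylogarithmic factors}. In
particular, two users cost a factor of about $n^2$. For the binary loss the
factor is $\Theta(n^{k-1})$. When $k$ grows with $n$, the factor is
subexponential if and only if $k=o(n/\log n)$.

The upper bound merges any $k$ private mechanisms with ordered ranges into
one mechanism at the same privacy level, with control over every tail
probability. The lower bound constructs users for whom a mistake in one
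answer becomes more costly as the other answers become more precise.
\end{abstract}

\section{Introduction}

An agency that publishes a statistic under differential
privacy~\cite{DMNS} has one privacy budget and many readers. Ideally, each
reader would learn as much as if the whole budget had been spent on its
behalf. Ghosh, Roughgarden, and Sundararajan~\cite{GRS} showed that the
geometric mechanism achieves this for a count query, provided that each
reader's side information concerns only the count. A reader may know more
than that, for example that certain individuals have the same status. In
that case exact simultaneous optimality can fail, even for two readers and
three rows~\cite[Section~6.2]{GRS}. The last question of~\cite{GRS} is
whether some positive result, such as a simultaneous approximation,
survives. Their counterexample leaves room for a small constant factor,
while the standard remedy of dividing the budget can lose a factor
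exponential in the number of rows. \emph{This paper determines how closely
one private mechanism can approximate the optimal expected losses of $k$
users with priors over databases.}

\section{Model}

We use the model of~\cite[Section~6.2]{GRS}.

\subsection{Differential Privacy}\label{sec:dp}

A database $d\in D^n$ has $n$ rows from a finite domain $D$, and
\emph{neighbors} are databases that differ in one row. The \emph{count
query} $f:D^n\to N=\{0,\dots,n\}$ counts the rows that satisfy a given
non-constant predicate. For a mechanism $x$ with a countable range, $x_{dr}$
is the probability of response $r$ on database $d$, and
$x_d(S)=\sum_{r\in S}x_{dr}$.

Throughout, $\alpha\in(0,1)$ is fixed; in the usual notation,
$\alpha=e^{-\epsilon}$. Call $w:D^n\to[0,\infty)$ \emph{smooth} if
$w(d')\ge\alpha\, w(d)$ for all neighbors $d,d'$. A mechanism is
\emph{$\alpha$-differentially private}, or simply \emph{private}, if
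$d\mapsto x_{dr}$ is smooth for every $r$. Nonnegative constants are smooth.
So are sums, nonnegative multiples, minima, and maxima of smooth functions,
and reciprocals of positive smooth functions. If $x$ is private and $d,d'$
differ in at most $s$ rows, then for every set $S$ of responses,
\begin{equation}\label{eq:group}
x_{d'}(S)\ge\alpha^s\,x_d(S).
\end{equation}

\begin{example}[Geometric Noise]
Let $\Pr[Z=z]=\frac{1-\alpha}{1+\alpha}\alpha^{|z|}$ for $z\in\mathbb Z$.
Adding $Z$ to a count is private. We will use the bounds
$\Pr[Z=z]\le\alpha^{|z|}$ and, for $z\ge0$,
$\Pr[Z\ge z]=\Pr[Z\le -z]\le\alpha^z$.
\end{example}

\subsection{Utility Model}

A \emph{user} $u$ has a prior $\{p_d\}$ over $D^n$ and a loss function
$l:N\times N\to[0,\infty)$. The loss is required to be \emph{monotone}:
$l(i,r)\le l(i,r')$ whenever $|i-r|\le|i-r'|$. Two examples are the
\emph{threshold loss}, which is $1$ if $|i-r|>\Delta$ and $0$ otherwise, and
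its special case $\Delta=0$, the \emph{binary loss}. The expected loss of a
mechanism $x$ with range $N$ is
\begin{equation}\label{eq:loss}
L_u(x)=\sum_{d\in D^n}p_d\sum_{r\in N}x_{dr}\,l(f(d),r).
\end{equation}
Let $\OPT_u$ be the minimum of~\eqref{eq:loss} over private mechanisms.
Mechanisms need not be oblivious: they may depend on more of $d$ than $f(d)$.

\subsection{Simultaneous Approximation}

A mechanism $x$ is \emph{$c$-approximate} for $u$ if some randomized remap
$y$ of its responses into $N$ satisfies $L_u(y\circ x)\le c\cdot\OPT_u$. Let
$\rho_k(n)$ be the infimum of the numbers $c$ with the following property:
for every $k$ users, some private mechanism is $c$-approximate for all of
them. The mechanism may depend on the users, so $\rho_1(n)=1$.

Applying all $k$ remaps to the response of a private mechanism preserves
privacy. We can therefore assume that the mechanism has range $N^k$ and that
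user $j$ takes the $j$th coordinate as its answer.

\begin{example}[Dividing the Budget]\label{ex:split}
Let $D=\{0,1\}$ and let $n$ be even. Consider a user with the binary loss
and the uniform prior on $\{0^n,1^n\}$. Adding geometric noise and rounding
gives expected loss at most $\alpha^{n/2}$. If the budget is divided equally
between two users, this user receives a $\sqrt\alpha$-differentially private
mechanism. Every response is wrong for $0^n$ or for $1^n$, so comparing both
with a database halfway between them shows that its expected loss is at
least $\alpha^{n/4}/2$.
\end{example}

\section{Main Result and Discussion}

Our main result determines $\rho_k(n)$, for every fixed $k\ge2$, up to
polylogarithmic factors.

\begin{theorem}[Main Result]\label{thm:main}
Fix $\alpha\in(0,1)$.
\begin{enumerate}
\item[(a)] For all $n,k\ge1$, with $h=\lceil\log_2(n+2)\rceil$,
\[
\rho_k(n)\le 2^{19}\alpha^{-4}\bigl(2(n+1)h^6\bigr)^k .
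\]
\item[(b)] For every fixed $k\ge2$, $\rho_k(n)=\Omega(n^k/\log^3n)$, where
the constant depends on $\alpha$ and $k$. This holds even for users who all
have the same threshold loss, with $\Delta=\Theta(n)$.
\end{enumerate}
\end{theorem}

Part~(b) rules out a constant-factor version of the theorem of~\cite{GRS}
for priors over databases. It does so when there are only two users, their
preferences are identical, and the designer knows both priors. The second
user raises the factor from $1$ to about $n^2$, and each further user
multiplies it by about $n$.

Part~(a) says that the exponential loss in Example~\ref{ex:split} can always
be avoided for a fixed number of users. It follows from a statement that
does not involve counts. A \emph{tail} of an ordered set is a prefix or a
suffix of it.

\begin{theorem}[Merging]\label{thm:merge}
Let $x^1,\dots,x^k$ be $\alpha$-differentially private mechanisms with range
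$V=\{1,\dots,2^h-1\}$. There is an $\alpha$-differentially private mechanism
$x$ with range $V^k$ such that, for every database $d$, index $j$, and tail
$S$ of $V$,
\[
x_d(\{v: v_j\in S\})\le 2^{19}\alpha^{-4}\bigl(2^hh^6\bigr)^k\; x^j_d(S).
\]
\end{theorem}

Ordinary composition keeps the $k$ output distributions and weakens the
privacy guarantee. Theorem~\ref{thm:merge} keeps the privacy guarantee and
inflates the tail probabilities, by a factor that does not depend on how
small they are. For fixed $k\ge2$, Theorem~\ref{thm:main}(b) implies that
this factor is optimal up to a polynomial in $h$.

These results concern the ratio of expected losses under pure differential
privacy. For bounded losses, a polynomial ratio is informative only when the
optimal losses are small. The users in our lower bounds have strongly
correlated priors and exponentially small optimal losses. Our merged
mechanism uses the response probabilities of $x^1,\dots,x^k$, and we make no
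claim about its running time.

\section{Related Work}

The closest earlier result is the counterexample of~\cite{GRS}, which shows
that $\rho_2(3)>1$ when $\alpha=1/2$. We know of no earlier lower bound on
$\rho_2(n)$ that grows with $n$, and of no earlier polynomial upper bound.

Gupte and Sundararajan~\cite{GS} extended the optimality of the geometric
mechanism to minimax users. Brenner and Nissim~\cite{BN} showed that exact
universal optimality fails for sums, histograms, and pairs of counts, and
proposed studying approximate versions. Fernandes et al.~\cite{FMPD} studied
universal optimality for restricted classes of losses under metric privacy.
Schmutte and Yoder~\cite{SY} allow priors over databases, and show that
oblivious mechanisms suffice for a count when the prior is exchangeable.
Zhang~\cite{Zhang} determines the competitive ratio of a universal release of
one locally private value. That ratio compares gains over the best action
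under the prior, so a random choice among $k$ tailored mechanisms loses at
most a factor $k$. A random choice gives no comparable guarantee for losses.
Pujol et al.~\cite{Pujol} study how analysts with workloads of linear queries
can share a budget.

Several of our tools have precedents. Scoring a tuple of answers by its
worst coordinate is the idea behind the $\ell_\infty$ mechanism of Steinke
and Ullman~\cite{SU}. That is an instance of the exponential
mechanism~\cite{MT}, which for general scores spends half of the budget on
normalization; Lemma~\ref{lem:norm} avoids this cost. Clipping weights and
solving for a normalizing constant is also used in locally private
sampling~\cite{PAL}. Releasing an answer only when it is stable goes back to
Dwork and Lei~\cite{DL}, and heavy paths in binary trees appear in work on
private interior points~\cite{KLMNS}. Our rising thresholds resemble Holm's
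step-down procedure~\cite{Holm}. The lower bound uses a packing argument, as
in Hardt and Talwar~\cite{HT}, and the polynomial set systems of Nisan and
Wigderson~\cite{NW}.

\section{Proof of Main Result}

The proof has four steps. The first two give the upper bound, and the last
two give the lower bound.

\begin{enumerate}
\item We show that smooth weights that are concentrated on few responses can
be normalized with no loss of privacy.
\item We build such weights from $k$ given mechanisms, using $k$ binary
searches that share one threshold.
\item We construct $k$ users, and show that every private mechanism gives
one of them a large loss.
\item We give each of these users a tailored mechanism with a much smaller
loss.
\end{enumerate}

\subsection{Normalizing Smooth Weights}

Dividing smooth weights by their sum guarantees only
$\alpha^2$-differential privacy. Instead, we take cube roots of the large
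weights, which leaves room for a normalizing factor, and multiply the small
weights by a constant.

\begin{lemma}\label{lem:norm}
Let $K\ge1$ and $A=(8K/\alpha)^2$. Let $w_r:D^n\to[0,1]$ be smooth for each
$r$ in a finite set $R$. Suppose that for every database $d$,
\begin{enumerate}
\item[(i)] $w_r(d)=1$ for some $r$, and
\item[(ii)] there is a set $H(d)\subseteq R$ of size at most $K$ with
$\sum_{r\notin H(d)}w_r(d)\le 1/(8A)$.
\end{enumerate}
Then there is a private mechanism $x$ with range $R$ such that
$x_{dr}\le A\,w_r(d)$ for all $d$ and $r$.
\end{lemma}

\begin{proof}
Let $F_d(\lambda)=\sum_r\min\{Aw_r(d),\,\lambda w_r(d)^{1/3}\}$. This
function is continuous and nondecreasing, $F_d(0)=0$, and $F_d(1)\ge1$
by~(i). Choose $\lambda_d\in(0,1]$ with $F_d(\lambda_d)=1$, and set
\[
x_{dr}=\min\{Aw_r(d),\ \lambda_dw_r(d)^{1/3}\}.
\]
We claim that $\lambda_{d'}\le\alpha^{-2/3}\lambda_d$ for all neighbors
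$d,d'$. The claim implies that $d\mapsto\lambda_dw_r(d)^{1/3}$ is smooth,
and hence that $x$ is private.

By the smoothness of the weights,
\begin{equation}\label{eq:F}
F_{d'}(\alpha^{-2/3}\lambda_d)\ge
\sum_r\min\{\alpha Aw_r(d),\ \alpha^{-1/3}\lambda_dw_r(d)^{1/3}\}.
\end{equation}
Call $r$ \emph{light} if the first expression attains the minimum
in~\eqref{eq:F}, and let $\delta$ be the probability under $x_d$ of the
light responses. A light $r$ has $w_r(d)^{2/3}\le\alpha^{-4/3}/A$, so
$x_{dr}\le w_r(d)^{1/3}<1/(8K)$. Thus the light responses in $H(d)$ have
probability less than $1/8$. By~(ii), the responses outside $H(d)$ have
probability at most $1/8$. Therefore $\delta<1/4$.

A light term of~\eqref{eq:F} is at least $\alpha x_{dr}$, and every other
term is at least $\alpha^{-1/3}x_{dr}$. The weighted AM--GM inequality gives
\[
F_{d'}(\alpha^{-2/3}\lambda_d)\ge\delta\alpha+(1-\delta)\alpha^{-1/3}
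\ge\alpha^{(4\delta-1)/3}>1=F_{d'}(\lambda_{d'}).
\]
Since $F_{d'}$ is nondecreasing, the claim follows.
\end{proof}

\subsection{Merging Mechanisms}\label{sec:merge}

Fix $x^1,\dots,x^k$ as in Theorem~\ref{thm:merge}, and let $m=2^h-1$.
Arrange $V$ as a complete binary search tree, with depths $0,\dots,h-1$. The
subtree of a node $a$ is an interval $I(a)\subseteq V$ with fewer than
$2^{h-\depth(a)}$ elements. For $v\in V^k$, let $|v|=\sum_j\depth(v_j)$. Set
\[
K=h^k,\qquad A=(8K/\alpha)^2,\qquad \gamma=\frac1{32KA},\qquad
\eta_t=\gamma\,2^{t-kh}.
\]
Note that $\eta_{t+1}=2\eta_t$, and that $\eta_t\le1/2$ for $t\le kh$.

Informally, every coordinate starts at the root. At step $t$, any one
coordinate $j$ may move to a child whose subtree has probability at least
$1-\eta_t$ under $x^j_d$. The search stops when no move is possible. The
weight of $v$ will be a smooth measure of how nearly this search can stop
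at $v$.

Formally, a \emph{route} to $v$ is a sequence of $|v|$ steps that leads from
the tuple of roots to $v$, where each step replaces one coordinate by one of
its children. If step $t$ moves coordinate $j$ to node $a$, its \emph{value}
at $d$ is
\[
\frac{\eta_t}{\max\{\eta_t,\ x^j_d(V\setminus I(a))\}}.
\]
The value of a route is the least value of its steps, and the empty route
has value $1$. Let $P_v(d)$ be the largest value of a route to $v$, and
define
\[
w_v(d)=\min\left\{P_v(d),\ \min_j 2x^j_d(I(v_j)),\
\min_j\frac{x^j_d([1,v_j])}{\eta_{|v|}},\
\min_j\frac{x^j_d([v_j,m])}{\eta_{|v|}}\right\}.
\]
These weights lie in $[0,1]$, and they are smooth by the closure properties
in Section~\ref{sec:dp}. The next two lemmas check the hypotheses of
Lemma~\ref{lem:norm}.

\begin{lemma}\label{lem:one}
For every $d$, some $v$ has $w_v(d)=1$.
\end{lemma}

\begin{proof}
Among the tuples with $P_v(d)=1$, choose one that maximizes $|v|$. Write
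$\eta=\eta_{|v|}$, and fix $j$. Either $v_j$ is the root, or it was reached
by a step of value $1$. In both cases
$x^j_d(V\setminus I(v_j))\le\eta\le1/2$, so $2x^j_d(I(v_j))\ge1$.

It remains to show that $[1,v_j]$ and $[v_j,m]$ both have probability at
least $\eta$. If $v_j$ is a leaf, then $v_j$ itself has probability at least
$1/2$. Otherwise let $a$ be its left child. By the maximality of $|v|$,
$x^j_d(V\setminus I(a))>2\eta$. Since
$V\setminus I(a)\subseteq(V\setminus I(v_j))\cup[v_j,m]$, we get
$x^j_d([v_j,m])>\eta$. The right child gives $x^j_d([1,v_j])>\eta$ in the
same way.
\end{proof}

\begin{lemma}\label{lem:few}
For every $d$, there is a set $H(d)$ of at most $K$ tuples with
$\sum_{v\notin H(d)}w_v(d)\le1/(8A)$.
\end{lemma}

\begin{proof}
Call a node $a$ \emph{likely for $j$} if $x^j_d(I(a))>1/2$. These nodes form
a path from the root. Let $H(d)$ be the set of tuples whose $j$th coordinate
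is likely for $j$, for every $j$. Then $|H(d)|\le h^k$.

Consider $v\notin H(d)$. Let $b\in H(d)$ be the tuple in which $b_j$ is the
deepest node that is likely for $j$ on the path from the root to $v_j$. A
route to $v$ has exactly $|b|$ steps to likely nodes, and at least one other
step. The first of these other steps has index at most $|b|+1$, so its value
is at most $2\eta_{|b|+1}=4\eta_{|b|}$. Hence $w_v(d)\le4\eta_{|b|}$.

At most $2^{kh-|b|}$ tuples $v$ give the same $b$, so their total weight is
at most $4\gamma$. Summing over $b$ gives $4K\gamma=1/(8A)$.
\end{proof}

We next bound the weight of a tail. The point is that the thresholds grow at
the same rate as the number of nodes per level.

\begin{lemma}\label{lem:tail}
For every $d$, index $j$, and tail $S$,
\[
\sum_{v:\,v_j\in S}w_v(d)\le\frac{3K2^{kh}}{\gamma}\,x^j_d(S).
\]
\end{lemma}

\begin{proof}
By symmetry, assume $S=[a,m]$. First consider the tuples with
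$I(v_j)\subseteq S$, and use $w_v(d)\le2x^j_d(I(v_j))$. Subtrees at the same
depth are disjoint, so these tuples contribute at most
\[
2h\,m^{k-1}x^j_d(S)\le\frac{2^{kh}}{\gamma}\,x^j_d(S).
\]
For every other tuple with $v_j\in S$, the interval $I(v_j)$ contains $a-1$.
There is at most one such node $v_j$ at each depth. Here we use
\[
w_v(d)\le\frac{x^j_d([v_j,m])}{\eta_{|v|}}
\le\frac{2^{kh}}{\gamma}\,x^j_d(S)\prod_{i=1}^k2^{-\depth(v_i)}.
\]
The factor $2^{-\depth(v_j)}$ sums to at most $2$ over these nodes, and each
of the other $k-1$ factors sums to $h$ over $V$. So these tuples contribute
at most $(2K2^{kh}/\gamma)\,x^j_d(S)$.
\end{proof}

\begin{proof}[Proof of Theorems~\ref{thm:merge} and~\ref{thm:main}(a)]
By Lemmas~\ref{lem:norm}--\ref{lem:few}, there is a private mechanism with
$x_{dv}\le Aw_v(d)$. By Lemma~\ref{lem:tail}, it inflates each tail
probability by a factor of at most
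\[
\frac{3AK2^{kh}}{\gamma}=96K^2A^22^{kh}
\le2^{19}\alpha^{-4}(2^hh^6)^k .
\]
This proves Theorem~\ref{thm:merge}.

Now let $x^j$ be optimal for user $j$, and let $h=\lceil\log_2(n+2)\rceil$,
so that $n+2\le2^h\le2(n+1)$. Identify $N$ with a prefix of $V$ and merge
the mechanisms. The unused responses form a tail of probability zero, so the
merged mechanism has range $N^k$. A monotone loss can be written as
\[
l(i,r)=l(i,i)+\sum_{a>i}\bigl(l(i,a)-l(i,a-1)\bigr)\mathbf 1[r\ge a]
+\sum_{a<i}\bigl(l(i,a)-l(i,a+1)\bigr)\mathbf 1[r\le a],
\]
and all of the coefficients are nonnegative. So on every database, each
user's expected loss grows by at most the factor above.
\end{proof}

\subsection{Users Who Cannot Be Served Together}\label{sec:hard}

Fix $k\ge2$ and let $n$ be large. Asymptotic notation hides dependence on
$\alpha$ and $k$. We may assume that $D=\{0,1\}$ and that $f$ counts ones.
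For a general domain, identify $1$ and $0$ with an element that satisfies
the predicate and one that does not. A private mechanism on $D^n$ then
restricts to one on $\{0,1\}^n$, and a private mechanism on $\{0,1\}^n$
extends to $D^n$ by first applying the predicate to each row.

\paragraph{Parameters.}
Let $m=2^h$ now be the largest power of two that is at most $n/7$, and let
$W=\{0,\dots,m-1\}$. Let $t$ be the largest integer with
$\alpha^{-t}\le m^k/2$, and let $T=t-2k$. Then
\begin{equation}\label{eq:params}
h,\ t,\ T=\Theta(\log n)\qquad\text{and}\qquad\alpha^T=O(n^{-k}).
\end{equation}
For $0\le\ell\le h$, divide $W$ into $2^\ell$ intervals of equal length, and
let $J_\ell(z)$ be the one that contains $z$.

\paragraph{Blocks.}
We use three kinds of blocks of rows.
\begin{itemize}
\item The \emph{code block} stores a vector $g\in W^k$. Let $\mathbb F$ be
the field of size $2^{\lceil h/2\rceil}$, and fix $t$ of its elements. Since
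$|\mathbb F|^{2k}\ge m^k$, we can assign to each $g$ its own polynomial over
$\mathbb F$ of degree less than $2k$. Let
$c(g)\in\{0,1\}^{t|\mathbb F|}$ be the indicator of the graph of this
polynomial over the $t$ fixed elements. Each codeword has $t$ ones. Distinct
codewords share fewer than $2k$ ones, so their distance exceeds $2T$.
\item For $j=1,\dots,k$, the $j$th \emph{key block} stores a key
$\kappa_j\in W$. Each of the $h$ bits of the key is written $4T$ times,
followed by $4T$ copies of its complement. Exactly half of the rows of the
block are then ones.
\item The \emph{ballast block} has $6m$ rows.
\end{itemize}
For large $n$, the code and key blocks together have at most $m$ rows. Rows
outside the blocks are zero in all databases that we construct.

For $g,\kappa\in W^k$, the \emph{test database} $d(g,\kappa)$ stores $g$ and
$\kappa_1,\dots,\kappa_k$, and has ballast $1^{3m}0^{3m}$. All test
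databases have the same count $B$, and $B+m\le n$. The \emph{target} of
$d(g,\kappa)$ is the vector $z\in W^k$ with $z_j=(g_j+\kappa_j)\bmod m$.

\paragraph{Users.}
Every user has the threshold loss with $\Delta=2m$. The prior of user $j$ is
supported on two databases for each $g\in W^k$, $\kappa_j\in W$, and
$\ell\in\{1,\dots,h\}$. Write $J_\ell(z_j)=[a,a']$, and start from any test
database with these values of $g$ and $\kappa_j$.
\begin{itemize}
\item To obtain $d^+=d_j^+(g,\kappa_j,\ell)$, change every zero in the other
$k-1$ key blocks to a one. Then change zeros of the ballast to ones, from
left to right, until $s=2m+a$ rows have been changed in all.
\item To obtain $d^-=d_j^-(g,\kappa_j,\ell)$, change ones to zeros in the
same manner, until $s=2m-a'$ rows have been changed in all.
\end{itemize}
Both are possible because $m<s<3m$. Neither result depends on the other
users' keys. Thus \emph{each of $d^+$ and $d^-$ is at its distance $s$ from
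every test database with the given $g$ and $\kappa_j$.}

The counts are $f(d^+)=B+a+2m$ and $f(d^-)=B+a'-2m$. So a response $B+o$
with $o\in W$ has loss $\mathbf 1[o<a]$ on $d^+$, and loss
$\mathbf 1[o>a']$ on $d^-$. Moving any other response to the nearest point
of $B+W$ increases neither loss.

Give each of $d^+$ and $d^-$ the prior weight
\begin{equation}\label{eq:prior}
\alpha^{-s}\,2^{-\ell}\,m^{-(k+1)},
\end{equation}
with its own value of $s$. If a database arises more than once, add the
weights. Scaling a prior does not affect approximation factors, so we leave
the weights unnormalized. We write $L_j$ and $\OPT_j$ for the resulting
losses of user $j$.

\begin{lemma}\label{lem:joint}
Every private mechanism with range $N^k$ has $\sum_jL_j\ge1/4$.
\end{lemma}

\begin{proof}
We may assume that the response is $(B+o_1,\dots,B+o_k)$ with $o\in W^k$.
Write $\Pr_d$ for probabilities on database $d$. Write $\Pr$ for
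probabilities on $d(g,\kappa)$ when $g$ and $\kappa$ are uniformly random.

Fix $\kappa$. The $m^k$ databases $d(g,\kappa)$ have distinct targets, and
all are at distance $t$ from the database obtained by zeroing the code
block. By~\eqref{eq:group},
$\sum_g\Pr_{d(g,\kappa)}[o=z]\le\alpha^{-t}\le m^k/2$. Hence
$\Pr[o\ne z]\ge1/2$.

Let $E^+_{j\ell}$ be the event that $o_j<\min J_\ell(z_j)$ and that
$o_i\in J_{\ell-1}(z_i)$ for all $i\ne j$. Define $E^-_{j\ell}$ in the same
way, with $o_j>\max J_\ell(z_j)$. If $o\ne z$, one of these events occurs:
take the least $\ell$ for which some $o_j$ is outside $J_\ell(z_j)$.
Therefore
\begin{equation}\label{eq:events}
\sum_{j=1}^k\sum_{\ell=1}^h
\bigl(\Pr[E^+_{j\ell}]+\Pr[E^-_{j\ell}]\bigr)\ge\frac12 .
\end{equation}

Now fix $j,\ell,g,\kappa_j$, and with them $d^+$, $a$, and $s$. Over the
choice of the other keys, the box $\prod_{i\ne j}J_{\ell-1}(z_i)$ is uniform
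among $2^{(k-1)(\ell-1)}$ disjoint boxes. For every such box $Q$ and every
choice of the other keys, \eqref{eq:group} gives
\[
\Pr\nolimits_{d^+}[o_j<a,\ o_{-j}\in Q]\ge
\alpha^s\,\Pr\nolimits_{d(g,\kappa)}[o_j<a,\ o_{-j}\in Q].
\]
Average this over the keys whose box is $Q$, and then sum over $Q$. The
result is
\[
\Pr\nolimits_{d^+}[o_j<a]\ge
\alpha^s\,2^{(k-1)(\ell-1)}\,\Pr[E^+_{j\ell}\mid g,\kappa_j].
\]
The same argument applies to $d^-$ and $E^-_{j\ell}$. Since $k\ge2$, we have
$2^{(k-1)(\ell-1)}\ge2^{\ell}/2$. Multiplying by~\eqref{eq:prior} and
summing gives
$L_j\ge\frac12\sum_\ell(\Pr[E^+_{j\ell}]+\Pr[E^-_{j\ell}])$. The lemma now
follows from~\eqref{eq:events}.
\end{proof}

\subsection{Serving Each User Separately}

We first describe a way to read the code block privately. It reports a noisy
confidence level $\nu$ together with a label of the codeword, and the label
may be more detailed when $\nu$ is larger.

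\begin{lemma}\label{lem:star}
For $\nu=1,\dots,T$, let $\varphi_\nu$ map $W^k$ into a set of $n_\nu$
labels, and suppose that $\sum_\nu(n_\nu-1)\alpha^\nu\le1$. There is a
private mechanism that reads only the code block and outputs either $0$ or a
pair $(\nu,\text{label})$, with the following property. On the codeword
$c(g)$,
\begin{itemize}
\item the output $0$ has probability at most $\alpha^T$;
\item the output $(\nu,\varphi_\nu(g))$ has probability at most
$\alpha^{T-\nu}$;
\item every other pair with first entry $\nu$ has probability at most
$\alpha^{T+\nu}$.
\end{itemize}
\end{lemma}

\begin{proof}
For an arbitrary content $c$ of the code block, let
$\tau=\max\{0,\,T-\min_g\dist(c,c(g))\}$. If $\tau>0$, the nearest codeword
$c(g)$ is unique, and we call the labels $\varphi_\nu(g)$ \emph{true}. If
$\tau=0$, we call one arbitrary label true for each $\nu$. Between neighbors
$\tau$ changes by at most one. Two neighbors that both have $\tau>0$ have
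the same nearest codeword, because codewords are more than $2T$ apart.

Let $b_0=b_T=1/(1+\alpha)$, and let $b_\nu=(1-\alpha)/(1+\alpha)$ for
$0<\nu<T$. Then $b_\nu\alpha^{|\tau-\nu|}$ is the probability that $\tau+Z$,
clipped to $[0,T]$, equals $\nu$. For $\nu\ge1$, output $\nu$ with its true
label with probability $b_\nu\alpha^{|\tau-\nu|}$, and with each other label
with probability $b_\nu\alpha^{\tau+\nu}$. Output $0$ with probability
\[
\alpha^\tau\Bigl(b_0-\sum_{\nu=1}^Tb_\nu(n_\nu-1)\alpha^\nu\Bigr).
\]
This is nonnegative because $b_\nu\le b_0$, and the probabilities sum to
one.

When $\tau=0$, the formulas for true and other labels agree. So for any two
neighbors and any output, one formula gives both probabilities, and it
changes by a factor in $[\alpha,1/\alpha]$ when $\tau$ changes by one. The
mechanism is therefore private. Setting $\tau=T$ gives the stated bounds.
\end{proof}

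\begin{lemma}\label{lem:tailored}
For every $j$, $\OPT_j=O(hT^2\alpha^T)$.
\end{lemma}

\begin{proof}
Consider the following mechanism, in which all noise is independent.
\begin{enumerate}
\item For each bit of the $j$th key, add geometric noise to the number of
ones among its $4T$ copies, and round to the nearer of $0$ and $4T$. This
gives an estimate $\hat\kappa$ of $\kappa_j$.
\item Count the ones in the ballast and the other key blocks, subtract half
the number of these rows, and add geometric noise. Call the result $\sigma$.
\item For $\nu=1,\dots,T$, let $\ell_\nu$ be the largest
$\ell\in\{1,\dots,h\}$ with $2^\ell\le\alpha^{|\sigma|-\nu}/T$, or $0$ if
there is none. Run the mechanism of Lemma~\ref{lem:star} with
$n_\nu=2^{\ell_\nu}$ and
$\varphi_\nu(g)=J_{\ell_\nu}((g_j+\hat\kappa)\bmod m)$. Let $J$ be the
interval that it reports, with $J=W$ if it outputs $0$.
\item Respond with $B+\max J$ if $\sigma>0$, and with $B+\min J$ otherwise.
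\end{enumerate}
Step~3 is well defined because
\begin{equation}\label{eq:false}
\sum_{\nu=1}^T(n_\nu-1)\alpha^\nu\le\alpha^{|\sigma|}\le1.
\end{equation}
The probability of any given outcome of Steps 1--3 is a product of three
smooth functions that depend on disjoint sets of rows. Changing one row
changes only one factor, so the mechanism is private.

We bound the probability of a loss on $d^+=d_j^+(g,\kappa_j,\ell)$. Here
$\sigma=s+Z$ with $s>T$, and
$\Pr[\hat\kappa\ne\kappa_j]\le h\alpha^{2T}$. If $\sigma>T$, then every
$\ell_\nu$ is $0$, the response is $B+m-1$, and there is no loss. If
$\sigma>0$ and $z_j\in J$, then $\max J\ge z_j\ge a$, and again there is no
loss. Four cases remain.
\begin{itemize}
\item $\sigma<-T$. This has probability at most $\alpha^{s+T}$.
\item $|\sigma|\le T$ and $\hat\kappa\ne\kappa_j$. This has probability at
most $\alpha^{s-T}\cdot h\alpha^{2T}=h\alpha^{s+T}$.
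\item $|\sigma|\le T$, $\hat\kappa=\kappa_j$, and $z_j\notin J$. Each value
of $\sigma$ has probability at most $\alpha^{s-\sigma}$. Given $\sigma$ and
$\hat\kappa=\kappa_j$, Lemma~\ref{lem:star} and~\eqref{eq:false} show that
$z_j\notin J$ has probability at most $\alpha^{T+|\sigma|}$. The total is at
most $(2T+1)\alpha^{s+T}$.
\item $-T\le\sigma\le0$, $\hat\kappa=\kappa_j$, and $z_j\in J$. A loss
requires $J\not\subseteq J_\ell(z_j)$. So the reported level is either
$\nu=0$ or has $\ell_\nu<\ell$, and in both cases
$\alpha^{|\sigma|-\nu}<T2^\ell$. The bounds $\alpha^{T-\nu}$ for these
levels form a geometric series with sum at most
$T2^\ell\alpha^{T-|\sigma|}/(1-\alpha)$. Each of the $T+1$ values of
$\sigma$ has probability at most $\alpha^{s+|\sigma|}$. So a loss occurs in
this case with probability at most $T(T+1)2^\ell\alpha^{s+T}/(1-\alpha)$.
\end{itemize}
Since $h=O(T)$, the probability of a loss on $d^+$ is
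$O(T^22^\ell\alpha^{s+T})$. On $d^-$ we have $\sigma=-s+Z$, and the same
argument applies with the signs reversed. (The last case did not depend on
which endpoint of $J$ is used, so it covers $\sigma=0$ for $d^-$ as well.)
Multiplying by~\eqref{eq:prior} and summing over the $2hm^{k+1}$ choices of
$g$, $\kappa_j$, $\ell$, and sign proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
By Lemma~\ref{lem:joint}, every private mechanism has $L_j\ge1/(4k)$ for
some $j$. By Lemma~\ref{lem:tailored} and~\eqref{eq:params},
$\OPT_j=O(n^{-k}\log^3n)$.
\end{proof}

\section{Discussion}

\subsection{The Binary Loss}

The users of Section~\ref{sec:hard} distinguish answers at $h$ different
levels of precision. Under the binary loss an answer is simply right or
wrong, and the exponent drops by exactly one. Define
$\rho^{\mathrm{bin}}_k(n)$ like $\rho_k(n)$, but for users who all have the
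binary loss.

\begin{theorem}\label{thm:bin}
For fixed $\alpha\in(0,1)$ and $k\ge2$,
$\rho^{\mathrm{bin}}_k(n)=\Theta(n^{k-1})$. Moreover, there is a constant
$\beta=\beta(\alpha)>0$ such that, for all large $n$ and all
$2\le k\le\beta n/\log n$,
\[
\rho^{\mathrm{bin}}_k(n)\ge\tfrac14\lfloor n/17\rfloor^{k-1}.
\]
\end{theorem}

\begin{proof}[Proof of the lower bound]
Again let $D=\{0,1\}$, and let $m=\lfloor n/17\rfloor$. Choose $\beta$ so
small that $m^{k-1}\le2^m$ and $m^{2k}\alpha^m\le1/(2k)$ for all large $n$.
By the Gilbert--Varshamov bound, there are $2^m$ binary words of length $8m$
with pairwise distances at least $2m$. Append to each word its complement.
This gives words $c(g)$, indexed by
$g=(g_2,\dots,g_k)\in\{0,\dots,m-1\}^{k-1}$, of length $16m$ and weight
$8m$, with pairwise distances at least $4m$. Let $d(g)$ be $c(g)$ padded
with zeros.

User $1$ has the uniform prior on $d^0=0^n$ and $d^1=1^{16m}0^{n-16m}$.
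Geometric noise and rounding give $\OPT_1\le\alpha^{8m}$. For $j\ge2$, user
$j$ has the uniform prior on the databases obtained from the $d(g)$ by
changing the first $g_j$ padding rows to ones. This user can be served by
the exponential mechanism~\cite{MT}: choose $g$ with probability
proportional to $\alpha^{\dist(c,c(g))/2}$, where $c$ consists of the first
$16m$ rows, and respond with $8m+g_j$. Hence
$\OPT_j\le m^{k-1}\alpha^{2m}$.

Suppose that a private mechanism with responses $r\in N^k$ is
$m^{k-1}$-approximate for users $2,\dots,k$. Let $E_g$ be the event that
$r_j=8m+g_j$ for all $j\ge2$. By~\eqref{eq:group} and a union bound, the
average over $g$ of $1-\Pr_{d(g)}[E_g]$ is at most
$k\,\alpha^{-m}m^{2k-2}\alpha^{2m}\le1/2$.

The events $E_g$ are disjoint, and each $d(g)$ is at distance $8m$ from both
$d^0$ and $d^1$. Every value of $r_1$ is wrong for $d^0$ or for $d^1$.
Therefore
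\[
\Pr\nolimits_{d^0}[r_1\ne0]+\Pr\nolimits_{d^1}[r_1\ne16m]
\ge\alpha^{8m}\sum_g\Pr\nolimits_{d(g)}[E_g]
\ge\tfrac12\,\alpha^{8m}m^{k-1}.
\]
So the expected loss of user $1$ is at least $\frac14m^{k-1}\OPT_1$.
\end{proof}

\begin{proof}[Proof of the upper bound]
We follow Section~\ref{sec:merge}, with a tree of depth one. Let $x^j$ be
optimal for user $j$, let $m=n+1$, and let $\eta_t=\gamma m^{t-k}$ for
$1\le t\le k$. The constant $\gamma=\gamma(\alpha,k)\in(0,1/2)$ is chosen
below. For $a\in N$, let $q_{ja}(d)=x^j_d(N\setminus\{a\})$, and define
\[
\theta_{ja}(d)=
\begin{cases}
4x^j_{da}/\alpha&\text{if }x^j_{da}\le1/2,\\
\max\bigl\{2/\alpha,\ 1/\max\{\eta_1,q_{ja}(d)\}\bigr\}&\text{otherwise.}
\end{cases}
\]
This function is smooth. To see this, consider two neighbors. If both are in
the second case, they share a smooth formula. Otherwise both have
$q_{ja}\ge\alpha/2$, and then both satisfy
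$\theta_{ja}(d)=(4/\alpha)\min\{x^j_{da},1/2\}$.

The responses are the tuples $v\in(N\cup\{\bot\})^k$. Let $|v|$ be the
number of coordinates of $v$ that are not $\bot$. A route to $v$ is an
ordering $j_1,\dots,j_{|v|}$ of these coordinates. Its value is the minimum
of $1$ and the numbers $\eta_t\,\theta_{j_t,v_{j_t}}(d)$. Let $P_v(d)$ be
the largest value of a route to $v$, and define the smooth weights
\[
w_v(d)=\min\Bigl\{P_v(d),\ \min_{j:\,v_j\ne\bot}2x^j_{dv_j},\
\min_{j:\,v_j=\bot}\ \min_{a\in N}\frac{q_{ja}(d)}{\eta_{|v|+1}}\Bigr\}.
\]

We check the hypotheses of Lemma~\ref{lem:norm} with $K=2^k$. For~(i), start
from $(\bot,\dots,\bot)$. As long as there are $j$ and $a$ with $v_j=\bot$
and $q_{ja}(d)\le\eta_{|v|+1}$, set $v_j=a$. The final tuple has weight $1$.

For~(ii), call $a$ likely for $j$ if $x^j_{da}>1/2$. There is at most one
such $a$. Let $H(d)$ consist of the tuples whose coordinates are all likely
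or $\bot$. For $v\notin H(d)$, bound $w_v(d)$ by the sum of the values of
its routes. Group the routes by their ordered list of coordinates and by the
first position $t$ whose entry is not likely. There are at most $k\,(k+1)!$
groups. Within a group, the entries before position $t$ are determined, and
those after it can be chosen in at most $m^{k-t}$ ways. If the entry at
position $t$ is $a$, the value is at most $4\eta_tx^{j_t}_{da}/\alpha$.
Summing over $a$, each group contributes at most $4\gamma/\alpha$. So~(ii)
holds for a small enough $\gamma$.

Finally, for every $j$ and $a$, separating $v_j\ne\bot$ from $v_j=\bot$
gives
\[
\sum_{v:\,v_j\ne a}w_v(d)\le
\Bigl(2(m+1)^{k-1}+\sum_{t=0}^{k-1}\binom{k-1}{t}\frac{m^t}{\eta_{t+1}}\Bigr)
q_{ja}(d)=O(m^{k-1})\,q_{ja}(d).
\]
Apply Lemma~\ref{lem:norm}, replace each $\bot$ by $0$, and take $a=f(d)$.
On every database, the probability that user $j$ errs is at most
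$O(n^{k-1})$ times what it is under $x^j$.
\end{proof}

\subsection{Many Users}

When optimal losses decay exponentially in $n$, a factor of $2^{o(n)}$
preserves every user's rate of decay. Our bounds determine how many users
can be guaranteed such a factor.

\begin{corollary}
Fix $\alpha\in(0,1)$ and let $k=k(n)$. Then $\rho_k(n)=2^{o(n)}$ if and only
if $k=o(n/\log n)$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:main}(a) gives $\log\rho_k(n)=O(k\log n)$. Conversely,
$\rho_k(n)$ is nondecreasing in $k$ and is at least
$\rho_k^{\mathrm{bin}}(n)$. So if $k=\Omega(n/\log n)$ along a subsequence,
Theorem~\ref{thm:bin} gives $\rho_k(n)=2^{\Omega(n)}$ along that
subsequence.
\end{proof}

\section{Future Directions}

For a fixed number $k\ge2$ of users with priors over databases, the price of
sharing a mechanism has exponent $k$ for monotone losses and $k-1$ for the
binary loss. Can the logarithmic factors in Theorem~\ref{thm:main} be
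removed? What are the exponents for absolute and squared error? Our lower
bounds use exponentially small optimal losses. How does the best factor
behave for losses in $[0,1]$ when every optimum is at least inverse
polynomial in $n$? Finally, can mechanisms be merged efficiently given only
the ability to sample from them?

\begin{thebibliography}{99}

\bibitem{BN} H.~Brenner and K.~Nissim. Impossibility of differentially
private universally optimal mechanisms. In \emph{FOCS}, 2010.
arXiv:1008.0256.

\bibitem{DL} C.~Dwork and J.~Lei. Differential privacy and robust
statistics. In \emph{STOC}, 2009.

\bibitem{DMNS} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating
noise to sensitivity in private data analysis. In \emph{TCC}, 2006.

\bibitem{FMPD} N.~Fernandes, A.~McIver, C.~Palamidessi, and M.~Ding.
Universal optimality and robust utility bounds for metric differential
privacy. In \emph{CSF}, 2022.

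\bibitem{GRS} A.~Ghosh, T.~Roughgarden, and M.~Sundararajan. Universally
utility-maximizing privacy mechanisms. \emph{SIAM J. Comput.},
41(6):1673--1693, 2012. Section numbers refer to arXiv:0811.2841.

\bibitem{GS} M.~Gupte and M.~Sundararajan. Universally optimal privacy
mechanisms for minimax agents. In \emph{PODS}, 2010. arXiv:1001.2767.

\bibitem{HT} M.~Hardt and K.~Talwar. On the geometry of differential
privacy. In \emph{STOC}, 2010.

\bibitem{Holm} S.~Holm. A simple sequentially rejective multiple test
procedure. \emph{Scand. J. Statist.}, 6(2):65--70, 1979.

\bibitem{KLMNS} H.~Kaplan, K.~Ligett, Y.~Mansour, M.~Naor, and U.~Stemmer.
Privately learning thresholds: Closing the exponential gap. In \emph{COLT},
2020.

\bibitem{MT} F.~McSherry and K.~Talwar. Mechanism design via differential
privacy. In \emph{FOCS}, 2007.

\bibitem{NW} N.~Nisan and A.~Wigderson. Hardness vs randomness.
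\emph{J. Comput. System Sci.}, 49(2):149--167, 1994.

\bibitem{PAL} H.-Y.~Park, S.~Asoodeh, and S.-H.~Lee. Exactly minimax-optimal
locally differentially private sampling. In \emph{NeurIPS}, 2024.

\bibitem{Pujol} D.~Pujol, Y.~Wu, B.~Fain, and A.~Machanavajjhala. Budget
sharing for multi-analyst differential privacy. \emph{PVLDB}, 14(10), 2021.

\bibitem{SY} I.~M. Schmutte and N.~Yoder. Information design for
differential privacy. arXiv:2202.05452. Extended abstract in \emph{EC}, 2022.

\bibitem{SU} T.~Steinke and J.~Ullman. Between pure and approximate
differential privacy. arXiv:1501.06095, 2015.

\bibitem{Zhang} Z.~Zhang. Releasing one private state to decision-makers
with unknown utilities. arXiv:2612.08562, 2026.

\end{thebibliography}

\end{document}
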